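# A SHORT CONVERGENCE PROOF FOR WEIGHTED AVERAGES OF RELAXED OUTER PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Flåm and Zowe proved that averaged relaxed projections onto separating hyperplanes converge to a common point of finitely many intersecting closed convex sets in $\mathbb{R}^n$. They assume that the relaxation parameters eventually stay away from 0 and 2, that the hyperplanes eventually lie at a definite fraction of the distance to the sets, and that each set infinitely often receives a weight above a fixed threshold, other weights being zero. We give a short, direct proof, in which one inequality is applied first at a feasible point and then at an accumulation point. The weights enter only in the last line, where it suffices that their sum diverges for each set. The same argument covers an extrapolated method for continuous cutters with a common fixed point.

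*Key words:* Convex Feasibility Problem, Outer Projections, Block-iterations, Quasi-Fejér Monotonicity, Extrapolation.

## 1. Introduction.

Let $C_1,\ldots,C_m$ be closed convex subsets of $\mathbb{R}^n$ with at least one point in common. We consider the *convex feasibility problem*

(CF): Compute a point of $C := \bigcap_{i=1}^m C_i$.

Building on Aharoni, Berman and Censor [1], Flåm and Zowe [9] proposed to solve (CF) by averaging relaxed projections onto separating hyperplanes, with weights that vary from step to step. Under the assumptions recalled in Section 2, their main theorem says that the iterates $x^k$ converge to a solution. The aim of this note is to prove that theorem more simply.

We begin with a look at the earlier proofs. They start from the fact that $\|x^k-c\|$ is nonincreasing for $c\in C$, so that there is an accumulation point $x$. The difficulty is that a set may be ignored for arbitrarily long periods, and it is therefore not evident that $x$ is feasible.

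Flåm and Zowe suppose that it is not, and divide the sets into those that contain $x$ and those that do not. After two lemmas they construct a ball around $x$ and a contraction factor. One contradiction shows that the iterates are trapped in the ball, and a second one finishes the proof.

The shortest earlier argument we know is the one used for unrestricted products of operators; see Tseng [14], Elsner, Koltracht and Neumann [8], and Bauschke and Borwein [3, Section 3]. It makes the same supposition and the same division. From each term of a subsequence tending to $x$, it advances to the first stage at which a set missing $x$ is used. The resulting subsequence is shown to tend to $x$ as well, and is thinned out until the set in question is always the same. A lower bound on the positive weights then gives a contradiction.

Aharoni and Censor [2], working with exact projections, require only that the weights of each set have a divergent sum. Their method compares the drift away from $x$ with the progress towards $c$, estimating each by the total weight of the sets that miss $x$. For extensions and related results see [3, Section 4], [4, Section 5.8], [5] and [11]. This is the closest earlier work, and we owe to it the idea that progress towards $c$ pays for drift away from $x$.

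Our simplification is to write the one-step inequality for an *arbitrary* comparison point, feasible or not. At $c$, it shows that certain residuals $s_k\ge0$ are summable. At $x$, it shows that the truncated squared distance $e_k := \min\{\|x^k-x\|^2,r^2\}$ satisfies

$$e_{k+1}\le e_k+8s_k \quad\text{for all large } k, \tag{1.1}$$

provided $r>0$ is small. Convergence follows at once. The proof keeps no record of which sets are used at which stage, constructs no further subsequences, and does not argue by contradiction.

The ingredients are familiar. Arbitrary comparison points are customary in subgradient methods [13]. Inequalities of the form (1.1) are the basis of quasi-Fejér analysis [7], truncation is a standard means of localization, and a local form of Fejér monotonicity is studied in [12]. What we offer is their combination into a proof of the theorem, which we have not found elsewhere.

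Section 2 recalls the algorithm and its assumptions. Section 3 contains the whole proof. Section 4 applies the argument to an extrapolated method, and Section 5 adds some remarks.

## 2. The algorithm.

Write $d_i(y)$ for the distance from $y$ to $C_i$. Let $x^0$ be arbitrary, and suppose that $x^k$ has been computed.

If $x^k\notin C_i$, select a hyperplane $H_{ik}$ separating $x^k$ from $C_i$, and let $u_{ik}$ be the vector from $x^k$ to its orthogonal projection on $H_{ik}$. Put $\beta_{ik}:=\|u_{ik}\|/d_i(x^k)$, and note that $\beta_{ik}\le1$. If $x^k\in C_i$, put $u_{ik}:=0$ and $\beta_{ik}:=1$. In both cases

$$\|u_{ik}\|=\beta_{ik}d_i(x^k), \qquad\text{and}\qquad \langle u_{ik},\,p-x^k\rangle\ge\|u_{ik}\|^2\quad\text{for all } p\in C_i, \tag{2.1}$$

the inequality being the statement that $C_i$ lies on the far side of the hyperplane. The *algorithm* of [9] is

$$x^{k+1}:=\sum_{i=1}^m\lambda_{ik}\,(x^k+\alpha_{ik}u_{ik}), \tag{2.2}$$

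with *relaxation parameters* $\alpha_{ik}\in[0,2]$ and *weights* $\lambda_{ik}\ge0$, $\sum_{i}\lambda_{ik}=1$. The hypotheses of [9] are the following.

ASSUMPTION (On weights). There is $\lambda>0$ such that every positive weight is at least $\lambda$. For each $i$, the weight $\lambda_{ik}$ is positive for infinitely many $k$.

ASSUMPTION (On relaxation). For each $i$,

$$0<\liminf_{k\to\infty}\alpha_{ik}\le\limsup_{k\to\infty}\alpha_{ik}<2. \tag{2.3}$$

ASSUMPTION (On approximation). For each $i$,

$$\liminf_{k\to\infty}\beta_{ik}>0. \tag{2.4}$$

The first assumption evidently gives

$$\sum_{k=0}^\infty\lambda_{ik}=+\infty\quad\text{for } i=1,\ldots,m. \tag{2.5}$$

The other two provide a number $a>0$ such that

$$\alpha_{ik}(2-\alpha_{ik})\beta_{ik}^2\ge a\quad\text{for } i=1,\ldots,m \tag{2.6}$$

and all large $k$. Discarding finitely many steps, we may and do suppose that (2.6) holds for all $k$.

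## 3. Convergence.

THEOREM 1 (*Flåm and Zowe* [9, Theorem 1]). *Let $C\neq\emptyset$, and let the assumptions on weights, relaxation and approximation hold. Then, whatever the starting point, any sequence $\{x^k\}$ produced by* (2.2) *converges to a point of $C$.*

We need one estimate, in which $s_k:=\sum_{i=1}^m\lambda_{ik}d_i^2(x^k)$.

LEMMA 1. *Under* (2.6), *every $z\in\mathbb{R}^n$ satisfies*

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-as_k+4\sum_{i=1}^m\lambda_{ik}\,d_i(x^k)\,d_i(z). \tag{3.1}$$

PROOF. Fix $i$, and write $u=u_{ik}$, $\alpha=\alpha_{ik}$. Take for $p$ in (2.1) the point of $C_i$ nearest to $z$. The Cauchy–Schwarz inequality gives

$$\langle u,\,z-x^k\rangle\ge\|u\|^2-\|u\|\,d_i(z). \tag{3.2}$$

Hence

$$\begin{aligned}
\|x^k+\alpha u-z\|^2-\|x^k-z\|^2&=\alpha^2\|u\|^2-2\alpha\langle u,\,z-x^k\rangle\\
&\le-\alpha(2-\alpha)\|u\|^2+2\alpha\|u\|\,d_i(z)\\
&\le-a\,d_i^2(x^k)+4\,d_i(x^k)\,d_i(z).
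\end{aligned}$$

Averaging with the weights $\lambda_{ik}$ yields (3.1), since $\|\cdot-z\|^2$ is convex. ■

PROOF OF THEOREM 1. First take $z=c\in C$ in (3.1). This gives

$$as_k\le\|x^k-c\|^2-\|x^{k+1}-c\|^2 .$$

So $\sum_k s_k<\infty$, and $\{x^k\}$ is bounded. Let $x$ be an accumulation point. There is $r>0$ such that

$$d_i(x)\le2d_i(y)\quad\text{for all } i,\text{ whenever } \|y-x\|<r, \tag{3.3}$$

because the finitely many functions $d_i$ are continuous and nonnegative. Put $e_k:=\min\{\|x^k-x\|^2,r^2\}$. Then

$$e_{k+1}\le e_k+8s_k\quad\text{for all } k. \tag{3.4}$$

Indeed, this is trivial if $e_k=r^2$, and otherwise it follows from (3.1) with $z=x$ and (3.3) with $y=x^k$.

By (3.4), the sequence $e_k+8\sum_{j\ge k}s_j$ is nonincreasing. It has $0$ as an accumulation point, so it tends to $0$. Thus $x^k\to x$.

Finally, (3.3) gives $\lambda_{ik}d_i^2(x)\le4s_k$ for all large $k$. The right side is summable, so (2.5) forces $d_i(x)=0$ for every $i$. ■

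REMARK. For $z\in C$, inequality (3.1) is the usual Fejér estimate. Its extension to all $z$ costs one application of Cauchy–Schwarz. In return, (3.4) holds at every stage, whichever sets are used and wherever $x^k$ lies. This is why the trapping argument of [9], the first-use subsequences of [8, 14] and the two weight estimates of [2] can all be omitted. ■

The assumption on weights was used only in the last sentence of the proof, and there for one index at a time. We have therefore also proved the following.

THEOREM 2. *Let $C\ne\emptyset$, and let* (2.3) *and* (2.4) *hold. Then, for any choice of weights, any sequence produced by* (2.2) *converges. Its limit belongs to each $C_i$ for which $\sum_k\lambda_{ik}=+\infty$.* ■

This contains the second convergence theorem in [9, Section 3], without the hypothesis $\operatorname{int}C\neq\emptyset$ made there. We do not claim the statement as new; compare [2], [3, Section 4] and [5, Theorem 5.1].

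## 4. An extrapolated algorithm.

This section is not needed for Theorem 1. It shows that the argument also tolerates longer steps.

Suppose that each $C_i$ is the fixed point set of a continuous *cutter* $T_i:\mathbb{R}^n\to\mathbb{R}^n$, which means that

$$\langle T_iy-y,\,p-y\rangle\ge\|T_iy-y\|^2\quad\text{for all } y\in\mathbb{R}^n,\ p\in C_i. \tag{4.1}$$

Now let $u_{ik}:=T_ix^k-x^k$ and $u^k:=\sum_i\lambda_{ik}u_{ik}$. For a fixed $\tau\in(0,1]$, iterate

$$x^{k+1}:=x^k+\mu_ku^k,\quad\text{where}\quad\mu_k\ge\tau\quad\text{and}\quad\mu_k\|u^k\|^2\le(2-\tau)\sum_{i=1}^m\lambda_{ik}\|u_{ik}\|^2. \tag{4.2}$$

The steps $\mu_k$ may exceed 2 and need not be bounded. Censor, Reem and Zaknoon [6] prove convergence of such iterations when the weights satisfy an intermittency condition, or when (2.5) holds and $C$ has interior points. For feasibility of the limit, (2.5) alone is enough.

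THEOREM 3. *Let $T_1,\ldots,T_m$ be continuous cutters on $\mathbb{R}^n$ with a common fixed point. Then, for any choice of weights, any sequence produced by* (4.2) *converges. Its limit is fixed by each $T_i$ for which $\sum_k\lambda_{ik}=+\infty$.*

PROOF. This time put $s_k:=\mu_k\sum_i\lambda_{ik}\|u_{ik}\|^2$. By (4.1), each $u_{ik}$ satisfies (3.2). By (4.2), $\mu_k^2\|u^k\|^2\le(2-\tau)s_k$. Expanding the square therefore gives, for every $z$,

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\tau s_k+2\mu_k\sum_{i=1}^m\lambda_{ik}\|u_{ik}\|\,d_i(z). \tag{4.3}$$

With $z\in C$ we find that $\sum_ks_k<\infty$ and that there is an accumulation point $x$.

Since $T_ix=x$ implies $d_i(x)=0$, some $K>0$ satisfies $d_i(x)\le K\|T_ix-x\|$ for all $i$. By continuity there is $r>0$ such that $\|T_ix-x\|\le2\|T_iy-y\|$ for all $i$ whenever $\|y-x\|<r$. Define $e_k$ as before. Then (4.3) with $z=x$ gives $e_{k+1}\le e_k+4Ks_k$ for all $k$, and $x^k\to x$ follows as in Section 3.

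Finally, $\tau\lambda_{ik}\|T_ix-x\|^2\le4s_k$ for all large $k$. Hence $T_ix=x$ whenever $\sum_k\lambda_{ik}=+\infty$. ■

## 5. Concluding remarks.

The proof separates two matters. Convergence of (2.2) comes from consistency and the assumptions on relaxation and approximation. The weights serve only to guarantee that the limit satisfies the constraints.

Finite dimension is used once, to obtain the accumulation point. In a Hilbert space the same proofs give norm convergence whenever the sequence has a norm accumulation point, in agreement with the dichotomy results of [3]. That proviso cannot be dropped, as Hundal's example of alternating projections shows [10].

Like the proof in [9], ours gives no rate of convergence.
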